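# GENERALIZED QUANTILE PROCESSES IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The limit theory of generalized quantile functions assumes that the indexing class is Donsker, which often fails in infinite dimensions. We introduce instead a deterministic condition, satisfied for example by the balls of any separable Hilbert or Hadamard space. Under it the empirical quantile function converges at rate $n^{-1/2}\log n$, for an arbitrary distribution, wherever the inverse quantile function has a positive derivative. No better rate holds under this condition. For balls in Hilbert space and distributions with a positive, smooth conditional density in five directions, we prove the Einmahl–Mason central limit theorem at all but countably many levels, without moment or eigenvalue conditions. For every infinite-dimensional Gaussian law the process converges to a Brownian bridge on compact subintervals of $(0,1)$.

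*Key words and phrases.* Generalized quantile process, concentration function, minimum volume set, non-Donsker class, uniform convexity.

## 1. Introduction and main results.

Einmahl and Mason (1992) summarize a distribution by the size of the smallest set in a given class that carries probability $t$. They observe that their limit theorem holds in a general metric space, provided the class is Donsker. This proviso is severe. For Brownian motion in $L^2[0,1]$ it already fails for the balls of one fixed radius centered near the mean (Proposition 2.2). We show that a theory is nevertheless available. The reason is that the sets which can be *optimal* form a class of small entropy, however large the whole class may be.

Let $X,X_1,X_2,\dots$ be independent with law $P$ on a measurable space $\mathcal X$. Let $P_n$ be the empirical measure, $\nu_n=P_n-P$ and $\alpha_n=n^{1/2}\nu_n$. Given a class $\mathbb A$ of measurable sets and $\lambda:\mathbb A\to[0,\infty)$, the generalized quantile function and the concentration function are

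$$U(t)=\inf\{\lambda(A):P(A)\ge t,\ A\in\mathbb A\},\qquad H(r)=\sup\{P(A):\lambda(A)\le r,\ A\in\mathbb A\},\tag{1.1}$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Replacing $P$ by $P_n$ gives $U_n$ and $H_n$. For nonempty $J\subset\mathcal X$ put

$$\lambda^*(J)=\inf\{\lambda(A):J\subset A\in\mathbb A\},$$

and give the empty set size $0$. We impose two conditions, neither of which involves $P$.

**(A₁)** For each $k$, $\lambda^*(\{x_1,\dots,x_k\})$ is measurable on $\mathcal X^k$.

**(A₂)** There are $q\ge2$, $R\ge1$ and $0<\gamma\le1$ such that, for all $0<\delta\le1$ and all finite nonempty $J$ with $\lambda^*(J)\le R$, the set

$$N_\delta(J)=\{x:\lambda^*(J\cup\{x\})\le\lambda^*(J)+\gamma\delta^q\}$$

satisfies $\lambda^*(N_\delta(J))\le\lambda^*(J)+\delta$.

Thus the points that can be added one at a time at cost $\gamma\delta^q$ can all be added together at cost $\delta$. The main case is $q=2$. It covers balls in Hilbert and Hadamard spaces, half-spaces with a margin, and sublevel sets of strongly convex Lipschitz losses; see Section 2.

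For $K\ge1$ let

$$H^K(r)=\sup_{s\ge r}\{H(s)-K(s-r)\},\tag{1.2}$$

and define $H_n^K$ likewise. Then $H_n\le H_n^K$, and $H^K(r)=H(r)$ exactly when

$$H(s)\le H(r)+K(s-r)\quad\text{for all }s\ge r.\tag{1.3}$$

Since $H$ is monotone and bounded, Lebesgue almost every $r$ satisfies (1.3) for some $K$. For $n\ge3$ set

$$\varepsilon_n(\Gamma)=\begin{cases}(\Gamma/n)^{1/2}\log n,&q=2,\\(\Gamma/n)^{1/q},&q>2,\end{cases}\qquad\varepsilon_n=\varepsilon_n(1).$$

**THEOREM 1.1.** *Assume* (A₁) *and* (A₂). *Let $0\le r\le R-1$, $K\ge1$ and $\Gamma=K^{q-1}R/\gamma$. Then for every $P$ and $n\ge3$,*

$$0\le EH_n^K(r)-H^K(r)\le C\varepsilon_n(\Gamma),\tag{1.4}$$

*where $C$ depends only on $q$.*

**COROLLARY 1.1.** *Assume* (A₁), *and assume* (A₂) *for every $R$, with a fixed $q$ and with $\gamma$ depending on $R$. Let $P$ be arbitrary.*

(i) *For Lebesgue almost every $r$, $H_n(r)-H(r)=O(\varepsilon_n)$ a.s.*

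(ii) *If $0<t<1$ and $H$ has a finite positive derivative at $U(t)<\infty$, then $U_n(t)-U(t)=O(\varepsilon_n)$ a.s.*

(iii) *If $0<a<b<1$, $U(b)<\infty$ and $H$ has a continuous positive derivative on a neighborhood of $[U(a),U(b)]$, then* (ii) *holds uniformly in $t\in[a,b]$.*

A set that is nearly optimal under $P$ can be found at almost the same rate.

**THEOREM 1.2.** *In the setting of Theorem* 1.1 *there is a set $\hat A_n\in\mathbb A\cup\{\emptyset\}$, constructed from the sample without knowledge of $P$, such that with probability at least $1-2n^{-2}$,*

$$P(\hat A_n)-K(\lambda(\hat A_n)-r)_+\ge H^K(r)-C\varepsilon_n(\Gamma\log n).\tag{1.5}$$

If (1.3) holds with $K/2$ in place of $K$, it follows that both $H(r)-P(\hat A_n)$ and $\lambda(\hat A_n)-r$ are at most $2C\varepsilon_n(\Gamma\log n)$.

We turn to the central limit theorem. Now $\mathcal X=\mathbb H$ is a separable Hilbert space, $\mathbb A$ consists of the closed balls $S(c,r)$, and $\lambda$ is the radius. We need smoothness of $P$ in finitely many directions.

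**(A₃)** There is a subspace $E_0$ of dimension $5\le p<\infty$ with the following property. Write $X=X'+X''$ with $X'\in E_0$ and $X''\perp E_0$. Given $X''$, the vector $X'$ has a strictly positive $C^2$ density. This density and its partial derivatives of orders 1 and 2 are bounded by $\Lambda=\Lambda(X'')$, where $E\Lambda<\infty$.

Let

$$Z_t=\{c:P(S(c,U(t)))=t\},\qquad B_n(t)=\sup_{c\in Z_t}\alpha_n(S(c,U(t))).$$

Whenever $g(t)=H'(U(t))$ exists, the generalized quantile process is

$$\beta_n(t)=g(t)\,n^{1/2}(U_n(t)-U(t)).$$

Let $\hat S_n(t)$ be any smallest ball with $P_n(\hat S_n(t))\ge t$. Outer probability is used where necessary.

**THEOREM 1.3.** *Assume* (A₃). *Then each $Z_t$, $0<t<1$, is nonempty and compact, and $g(t)$ exists and is positive outside a countable set. Let $I\subset(0,1)$ be a compact set on which $g$ exists and $t\mapsto Z_t$ is continuous in the Hausdorff metric. Then*

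$$\sup_{t\in I}|\beta_n(t)+B_n(t)|\to_{\mathbb P}0,\qquad\sup_{t\in I}\big|n^{1/2}\{P(\hat S_n(t))-t\}+B_n(t)\big|\to_{\mathbb P}0.\tag{1.6}$$

*Moreover, $B_n$ converges weakly in $\ell^\infty(I)$ to $B(t)=\sup_{c\in Z_t}B_P(S(c,U(t)))$, where $B_P$ is the $P$-Brownian bridge. If $Z_t$ is a single point for each $t\in[a,b]\subset(0,1)$, one may take $I=[a,b]$.*

The continuity requirement is void for finite $I$. For an interval it corresponds to condition (C₆) of Einmahl and Mason (1992).

**REMARK 1.1.** Under (A₁) and (A₂) the rate $\varepsilon_n$ is best possible for every $q\ge2$, logarithm included (Example 4). For balls in $\ell^q$, $q>2$, the order in $n$ of (1.4) is also attained. For balls in Hilbert space we leave a gap: the worst case lies between $(\log n/n)^{1/2}$ and $n^{-1/2}\log n$ (Example 5). We do not treat $t\downarrow0$ or $t\uparrow1$.

*Discussion.* For balls on the line, $2U_n$ is the length of the shorth studied by Grübel (1988). Later work on minimum volume sets controls the whole class by entropy or related complexity conditions; see Polonik (1997), Di Bucchianico, Einmahl and Mushkudiani (2001) and Scott and Nowak (2006). The Donsker property is also assumed in the recent limit theory of Molchanov and Nagy (2026) for translates of a convex body.

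Schölkopf et al. (2001) carried generalized quantiles to Hilbert space and obtained margin bounds. The closest dimension-free tool we know is the core set theorem of Bădoiu and Clarkson (2003), by which $O(1/\delta)$ points determine an enclosing ball to relative accuracy $\delta$. Combined with a sample compression bound [Floyd and Warmuth (1995)], it gives under (1.3) an error of order $\delta+(n\delta)^{-1/2}$, that is, $n^{-1/3}$, up to logarithms. Theorem 1.1 improves the exponent to $1/2$.

Several ideas in the proofs are borrowed. The count of steps in Proposition 3.1 follows the core set argument. Its nested sets resemble the containers of Kleitman and Winston (1982), which Blais and Seth (2023) applied to sampling problems on graphs. Lemma 3.2 combines the Gaussian smoothing of Langford and Shawe-Taylor (2002) with chaining, in the spirit of Audibert and Bousquet (2007).

## 2. Examples.

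We begin with two propositions. The first verifies (A₂) for balls, and the second shows that Theorem 1.3 lies outside the Donsker theory.

**PROPOSITION 2.1.** *Let $(\mathcal X,d)$ be a complete separable metric space, $q\ge2$ and $\gamma_0>0$. Suppose that for any $x,y$ there is a point $m$ such that*

$$d(m,z)\le s-\gamma_0\,d(x,y)^q/s^{q-1}\quad\text{whenever }d(x,z)\vee d(y,z)\le s,\ s>0.\tag{2.1}$$

*Then the closed balls, with $\lambda$ the radius, satisfy* (A₁), *and* (A₂) *for every $R$.*

**PROOF.** The function in (A₁) is continuous. Let $J$ be finite and nonempty, with $\rho=\lambda^*(J)\le R$. By (2.1), a minimizing sequence of centers is Cauchy, so $J\subset S(c,\rho)$ for some $c$.

Let $x\in N_\delta(J)$, and let $S(c_1,\rho_1)$ be a smallest ball containing $J\cup\{x\}$. Then $\rho_1\le\rho+\gamma\delta^q\le2R$. Applying (2.1) to $c,c_1$ and all $z\in J$ gives

$$\gamma_0\,d(c,c_1)^q\le(\rho_1-\rho)\rho_1^{q-1}\le\gamma\delta^q(2R)^{q-1}.$$

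With $\gamma=\min\{1/2,\ \gamma_02^{-q}(2R)^{1-q}\}$ we get $d(x,c)\le\rho_1+\delta/2\le\rho+\delta$. □

**PROPOSITION 2.2.** *Let $P$ be a centered Gaussian law on $\mathbb H$ whose covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ satisfy $\limsup k\sigma_k>0$. Then $\{S(c,r):\|c\|\le\delta\}$ is not $P$-Donsker, for any $r,\delta>0$.*

**PROOF.** We may assume $\delta\le r/4$. Let $X'$ be the component of $X$ along the first five eigenvectors, and $X''=X-X'$. Below, $a$ denotes positive constants independent of $k$. For large $k$, the span of eigenvectors $6,\dots,k$ contains $e^{ak}$ vectors of norm $\delta$ at mutual distances at least $\delta/2$. Let $c,c_1$ be two of them.

The event $\{\|X''\|\le r/2\}$ has positive probability. On it, $r^2-\|X''-c\|^2\in[7r^2/16,r^2]$, and the density of $\|X'\|^2$ is bounded below on that interval. Hence

$$P(S(c,r)\triangle S(c_1,r))\ge aE\big[|\langle X,c-c_1\rangle|;\ \|X''\|\le r/2\big]\ge a\sigma_k.$$

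The last step holds because $\langle X,c-c_1\rangle$ is normal with standard deviation at least $\sigma_k\delta/2$.

By Sudakov's theorem [Ledoux and Talagrand (1991), Corollary 3.19], the packing numbers $\mathcal N(\epsilon)$ of a Donsker class in the distance $P(\cdot\triangle\cdot)$ satisfy $\epsilon\log\mathcal N(\epsilon)\to0$. This would force $k\sigma_k\to0$. □

**EXAMPLE 1 (Balls).** In a Hilbert space, and more generally in a Hadamard space, the midpoint satisfies

$$d(m,z)^2\le\tfrac12d(x,z)^2+\tfrac12d(y,z)^2-\tfrac14d(x,y)^2.$$

So (2.1) holds with $q=2$ and $\gamma_0=1/8$. It also holds in a Banach space with modulus of convexity of power type $q$. For $L^u$, $1<u<\infty$, one has $q=u\vee2$ [Ball, Carlen and Lieb (1994)].

**EXAMPLE 2(a) (Margins).** Let $\mathcal X$ be the unit ball of $\mathbb H$, $A_w=\{x:\langle w,x\rangle\ge1\}$ and $\lambda(A_w)=\|w\|$. This is essentially the class of Schölkopf et al. (2001). Here $1/\lambda^*(J)$ is the distance from $0$ to the convex hull of $J$, which gives (A₁).

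If $w,w_1$ are optimal for $J$ and $J\cup\{x\}$, with $x\in N_\delta(J)$ and $q=2$, then

$$\|w_1-w\|^2\le\|w_1\|^2-\|w\|^2\le3R\gamma\delta^2.$$

For $\gamma=1/(12R^3)$ this gives $\langle w,x\rangle\ge1-\delta/(2R)$. Dividing $w$ by $1-\delta/(2R)$ proves (A₂).

**EXAMPLE 2(b) (Minimum value at risk).** Let $\Theta\subset\mathbb H$ be closed and convex, and let $\ell(\theta,x)\ge0$ be measurable in $x$. Suppose that $\ell(\cdot,x)$ is $L$-Lipschitz and $\ell(\cdot,x)-\mu\|\cdot\|^2$ is convex, with $\mu>0$. Give $\{x:\ell(\theta,x)\le r\}$ size $r\ge0$, taking the infimum over representations. Then $U(t)$ is the infimum over $\theta$ of the $t$-quantile of $\ell(\theta,X)$.

For $x\in N_\delta(J)$ and $q=2$, the minimax parameters for $J$ and $J\cup\{x\}$ are at distance at most $\delta(\gamma/\mu)^{1/2}$. So (A₂) holds with $\gamma=\min\{1/2,\mu/(4L^2)\}$. Separability gives (A₁).

**EXAMPLE 3 (Gaussian noise).** Let $X=Y+\xi$, where $Y$ is arbitrary and $\xi$ is an independent Gaussian element of $\mathbb H$ with covariance of rank at least 5. Let $E_0$ be spanned by five eigenvectors with positive eigenvalues. The conditional density of $X'$ is a mixture of translates of one Gaussian density, so (A₃) holds.

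If $X$ itself is Gaussian, then $Z_t=\{EX\}$. Indeed, in an eigenbasis, replacing a coordinate of $c$ by the corresponding coordinate of $EX$ strictly increases a positive value of $P(S(c,r))$, unless the two already agree. Thus $B_n$ is a uniform empirical process. Both $\beta_n(t)$ and $n^{1/2}\{P(\hat S_n(t))-t\}$ converge on every $[a,b]\subset(0,1)$ to a *standard Brownian bridge*, however slowly the eigenvalues decay.

The remaining examples use an elementary bound. If $x,y$ are atoms of the same mass $\mu$, then

$$E\big(P_n\{x\}\vee P_n\{y\}\big)\ge\mu+a(\mu/n)^{1/2}\,1\{n\mu\ge1\}\tag{2.2}$$

with an absolute $a>0$. This follows from Hölder's inequality, since $n(P_n\{x\}-P_n\{y\})$ has second moment $2n\mu$ and fourth moment at most $2n\mu+12(n\mu)^2$.

**EXAMPLE 4 (Sharpness).** Fix $q\ge2$. For each $j\ge1$, spread mass $2^{-j}$ equally over $k_j=\lceil2^{j(q-1)}\rceil$ pairs of atoms. Let $\mathbb A$ consist of all sets of atoms, and let $\lambda=P$.

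An atom at level $j$ has mass at least $2^{-jq-2}$, so (A₂) holds with $\gamma=2^{-q-2}$. No atom outweighs all the later ones together, so $H(r)=r$ on $[0,1]$. Choosing the more frequent atom from each pair gives a set of size $1/2$. By (2.2), for large $n$,

$$EH_n(1/2)-1/2\ge a'n^{-1/2}\sum_{j:\,2^{jq}\le n/4}2^{j(q-2)/2}\ge a''\varepsilon_n.$$

By the bounded differences inequality, $U_n(1/2+a''\varepsilon_n/2)\le1/2$ with probability tending to 1. So neither (1.4) nor Corollary 1.1(iii) can be improved.

**EXAMPLE 5 (Lower bounds for balls in $\ell^q$).** Take integers $k_j\ge0$ with $\sum_{j\ge1}k_j2^{-j(q-1)}\le1/(2q)$. Put $x_j=2^{-j}$ and $a_j=x_j+(1+x_j^q)^{1/q}$. For distinct coordinate vectors $e_{ji}$, $1\le i\le k_j$, place mass $\mu_j=x_j/(4k_j)\ge x_j^q$ at each of $\pm a_je_{ji}$. Put the remaining mass at $0$. Let

$$r^q=1+\sum k_jx_j^q\le2,\qquad t=P\{0\}+\sum k_j\mu_j.$$

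For any signs, the ball of radius $r$ about $\sum\pm x_je_{ji}$ contains $0$ and the chosen atom of each pair. We claim that

$$H(s)\le t+(s^q-r^q)_+.\tag{2.3}$$

Consider $S(c,s)$ and put $\delta=s^q-\|c\|^q-1$. The ball contains $a_je_{ji}$ if and only if $\varphi_j(c_{ji})\le1+\delta$, where $\varphi_j(y)=|a_j-y|^q-|y|^q$. This function is nonincreasing, equals 1 at $x_j$, and has slope at most $-2$ on $[0,x_j]$. Hence for $\delta<2x_j$ the ball contains at most one atom of the pair. This proves (2.3) when $\delta\le0$.

For $\delta>0$, compare the contribution of a pair to $P(S(c,s))-\|c\|^q$ with $\mu_j-x_j^q\ge0$. If $2x_j>\delta$, containing an atom requires $|c_{ji}|\ge x_j-\delta/2$, so the excess is at most $qx_j^{q-1}\delta/2$. Otherwise it is at most $2\mu_j$. The excesses sum to at most $\delta/4+\delta/2$. Therefore $P(S(c,s))-s^q\le t-r^q$, proving (2.3).

Thus $H(r)=t$, and (1.3) holds with $K=q3^{q-1}$. By (2.2),

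$$EH_n(r)-H(r)\ge a'n^{-1/2}\sum_{j:\,2^{jq}\le n}(k_j2^{-j})^{1/2}.$$

Let $m=\lfloor q^{-1}\log_2n\rfloor$. For $q>2$, using only the level $j=m$, with $k_m$ as large as allowed, gives order $n^{-1/q}$. For $q=2$, the choice $k_j=\lfloor2^j/(4m)\rfloor$, $j\le m$, gives order $(\log n/n)^{1/2}$. The choice $k_j=\lfloor2^jj^{-3/2}/12\rfloor$ gives a fixed $P$ on $\ell^2$ with $n^{1/2}(H_n(r)-H(r))\to_{\mathbb P}\infty$. So (1.3) alone does not yield a central limit theorem.

## 3. Proofs of the theorems.

Until the proof of Theorem 1.3, $C$ denotes constants depending only on $q$. Let $Q$ be a probability measure on a finite set $\Omega\subset\mathcal X$, and let $M\ge1$. Call $G\subset\Omega$ *$M$-stable* if $\lambda^*(G)\le R$ and

$$Q(A\setminus G)\le M\big\{Q(G\setminus A)+K(\lambda^*(A)-\lambda^*(G))_+\big\}\quad\text{for all }A\subset\Omega.\tag{3.1}$$

Let $\mathbb G_M$ be the class of these sets. Let $\mathcal N_M(\epsilon)$ be the largest number of its members at mutual distances $Q(\cdot\triangle\cdot)$ exceeding $\epsilon$.

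**PROPOSITION 3.1.** *Under* (A₂), *for $0<\epsilon\le1$,*

$$\log\mathcal N_M(\epsilon)\le C\,\Gamma M^{q-1}\log(2M)\,\epsilon^{1-q}.\tag{3.2}$$

**PROOF.** We construct a random set, with a law independent of $G$, that is close to each $G\in\mathbb G_M$ with a probability that is not too small. Fix $m\ge1$ and put

$$\delta_j=2^{-j},\qquad\tau_j=K\delta_j4^{j-m},\qquad N_\delta(\emptyset)=\emptyset.$$

Consider first a procedure guided by $G$. Start with $J=\emptyset$ and $A_0=\Omega$. In phase $j=1,\dots,m$ let

$$V=A_{j-1}\setminus N_{\delta_j}(J).$$

As long as $Q(G\cap V)>\tau_j$, draw a point from $Q(\cdot\mid G\cap V)$, add it to $J$ and update $V$. At the end of the phase put $J_j=J$ and $A_j=A_{j-1}\cap N_{\delta_j}(J_j)$.

Since $J\subset N_\delta(J)$, we have $J_j\subset G\cap A_j$. By (A₂) and the stopping rule,

$$\lambda^*(A_j)\le\lambda^*(J_j)+\delta_j\le\lambda^*(G)+\delta_j,\qquad Q(G\setminus A_j)\le\sum_{i\le j}\tau_i\le2K\delta_m.\tag{3.3}$$

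Hence (3.1) gives

$$Q(A_j\setminus G)\le3MK\delta_j,\tag{3.4}$$

which also holds trivially for $j=0$.

Apart from the very first draw, each draw in phase $j$ raises $\lambda^*(J)$ by more than $\gamma\delta_j^q$. In phase 1 the total rise is at most $R$. In phase $j\ge2$ it is at most $\delta_{j-1}$, by (3.3) and $J_j\subset A_{j-1}$. (If $J_1$ is empty, so is $A_1$, and no draws occur.) So phase $j$ has at most

$$k_j=\lfloor3(R/\gamma)\delta_j^{1-q}\rfloor\tag{3.5}$$

draws. At each of them, (3.4) yields

$$\frac{Q(G\cap V)}{Q(V)}\ge\frac{\tau_j}{\tau_j+3MK\delta_{j-1}}\ge\frac{4^{j-m}}{7M}.\tag{3.6}$$

Now consider a blind procedure. It chooses the number of draws in phase $j$ uniformly from $\{0,\dots,k_j\}$, and it draws from $Q(\cdot\mid V)$, stopping if $Q(V)=0$. It does not use $G$. By (3.6), each possible run of the guided procedure is at least $e^{-L}$ times as likely under the blind one, where

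$$L=\sum_{j\le m}\big\{\log(k_j+1)+k_j\log(7M4^{m-j})\big\}\le C(R/\gamma)\delta_m^{1-q}\log(2M).$$

By (3.3) and (3.4), the blind output satisfies $Q(A_m\triangle G)\le5MK\delta_m$ with probability at least $e^{-L}$. These events are disjoint for sets $G$ at mutual distances exceeding $10MK\delta_m$. Thus $\mathcal N_M(10MK\delta_m)\le e^L$. Take the least $m$ with $10MK\delta_m\le\epsilon$. □

We use Dudley's entropy bound in the following form; see van der Vaart and Wellner (1996), Corollary 2.2.8.

**FACT 3.1.** Let $(Y_a)$ be a finite family of centered variables with $Ee^{u(Y_a-Y_b)}\le e^{u^2\rho(a,b)^2/2}$ for all $u$, where $\rho$ is a pseudometric with packing numbers $\mathcal N$. Then $E\max Y_a\le C\int_0^\infty(\log\mathcal N(s))^{1/2}ds$.

**PROOF OF THEOREM 1.1.** Write $\mathcal E(Q)$ for the value of (1.2) under a law $Q$. If $Q$ lives on a finite set $\Omega$, then

$$\mathcal E(Q)=\max_{G\subset\Omega}\{Q(G)-K(\lambda^*(G)-r)_+\}.\tag{3.7}$$

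In particular $\mathcal E(P_n)$ is measurable. Since $\mathcal E(Q)\ge0$, every maximizer has $\lambda^*(G)\le r+1\le R$. The lower bound in (1.4) is Jensen's inequality.

We first compare sample sizes $n$ and $2n$. Condition on $X_1,\dots,X_{2n}$, let $Q=P_{2n}$, and with independent random signs $\sigma_i$ put

$$\Xi(A)=\frac1{2n}\sum_{i=1}^n\sigma_i\{1_A(X_i)-1_A(X_{n+i})\},\qquad Q_u=Q+u\Xi.$$

Unconditionally, $Q_1$ is distributed as $P_n$. For $0\le u<1$ we have $(1-u)Q\le Q_u\le2Q$. If $G$ maximizes (3.7) for $Q_u$, then for every $A\subset\Omega$,

$$Q_u(A\setminus G)\le Q_u(G\setminus A)+K(\lambda^*(A)-\lambda^*(G))_+.$$

So $G\in\mathbb G_M$ with $M=2/(1-u)$. *This class does not depend on the signs.* Using the maximizer at $u=1-2^{-i}$ as a competitor at $u=1-2^{1-i}$ and summing, we get

$$\mathcal E(Q_1)-\mathcal E(Q)\le\sum_{i\ge1}2^{-i}\max_{G\in\mathbb G_{2^{i+1}}}\Xi(G).\tag{3.8}$$

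The process $\Xi$ satisfies Fact 3.1 with $\rho(A,G)^2=Q(A\triangle G)/n$. Also $|\Xi(A)-\Xi(G)|\le Q(A\triangle G)$. Apply Fact 3.1 to a maximal $\epsilon$-separated subset of $\mathbb G_M$. With $\Gamma_M=\Gamma M^{q-1}\log(2M)$, Proposition 3.1 gives

$$E_\sigma\max_{G\in\mathbb G_M}\Xi(G)\le\epsilon+C(\Gamma_M/n)^{1/2}\int_0^1(s^2\vee\epsilon)^{(1-q)/2}ds\le C\varepsilon_n(\Gamma_M).$$

Here $\epsilon=1/n$ if $q=2$ and $\epsilon=(\Gamma_M/n)^{1/q}$ if $q>2$; the final bound is trivial when $\Gamma_M>n$. Since $\sum_i2^{-i/q}(i+2)^{1/q}<\infty$, (3.8) yields

$$E\mathcal E(P_n)-E\mathcal E(P_{2n})\le C\varepsilon_n(\Gamma).\tag{3.9}$$

Sum (3.9) over $n,2n,4n,\dots$. It remains to show that $\limsup_nE\mathcal E(P_n)\le\mathcal E(P)$.

Fix $0<\delta\le1$, and let $G$ be a maximizer for $P_n$, which we may assume nonempty. Starting from one point of $G$, keep adding points of $G\setminus N_\delta(J)$. This produces $J\subset G$ with at most $k=\lfloor1+R/(\gamma\delta^q)\rfloor$ points and $G\subset N_\delta(J)$. By (A₂),

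$$\mathcal E(P_n)\le\mathcal E(P)+K\delta+\nu_n(N_\delta(J)).$$

There are at most $n^k$ choices of the indices in $J$. For each choice, $N_\delta(J)$ is independent of the other observations. By Hoeffding's inequality and a union bound, the expected maximum of $|\nu_n(N_\delta(J))|$ tends to 0. Let $\delta\downarrow0$. □

**PROOF OF COROLLARY 1.1.** Changing one observation changes $H_n^K(r)$ by at most $1/n$, so

$$\mathbb P\{H_n^K(r)>EH_n^K(r)+x\}\le e^{-2nx^2}.\tag{3.10}$$

With (1.3), (1.4) and the Borel–Cantelli lemma this gives the upper bound in (i). For the lower bound, apply Hoeffding's inequality to a set with $\lambda(A)\le r$ and $P(A)\ge H(r)-1/n$; the case $H(r)=0$ is trivial.

For (ii) let $r=U(t)$, so that $H(r)=t$. There are $K\ge1$ and $0<h\le K$ such that (1.3) holds and, for small $v>0$,

$$H(r-v)\le t-hv,\qquad H(r+v)\ge t+hv.$$

Consequently $H^K(r-v)\le t-hv$. Let $v$ be a large multiple of $\varepsilon_n$. By (1.4), (3.10) and Hoeffding's inequality, $H_n(r-v)<t<H_n(r+v)$ outside an event of probability $O(n^{-3})$. Then $|U_n(t)-r|\le v$.

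In (iii) the constants are uniform for $t$ near $[a,b]$. Take a union bound over the levels $i/n$, and use the monotonicity of $U_n$ and the Lipschitz continuity of $U$. □

**PROOF OF THEOREM 1.2.** Put $\epsilon=(\Gamma\log n/n)^{1/q}$. We may assume $\epsilon\le1$, since otherwise $\hat A_n=\emptyset$ works. By Hoeffding's inequality,

$$\mathcal E(P_n)\ge\mathcal E(P)-(\log n/n)^{1/2}\tag{3.11}$$

with probability at least $1-n^{-2}$. Let $G$ maximize (3.7) for $P_n$. If $G$ is empty, take $\hat A_n=\emptyset$.

Otherwise let $m\ge1$ be least with $K\delta_m\le\epsilon$. Then $K\delta_m\ge\epsilon/2$ and $m\le C\log n$. Run the guided procedure of Proposition 3.1 with $Q=P_n$, $A_0=\mathcal X$ and all $\tau_j=0$, always taking the admissible observation of least index. The bound (3.5) and the first part of (3.3) remain valid, and now $G\subset A_j$. By maximality of $G$, $P_n(A_j\setminus G)\le K\delta_j$. So $V_j=A_{j-1}\setminus A_j$ has $P_n(V_j)\le2K\delta_j$.

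The set $V_j$ is determined by at most $Ck_j$ indices and their phase numbers, which gives at most $n^{Ck_j}$ possibilities. For each of them apply Bernstein's inequality to the remaining observations. With probability at least $1-n^{-2}$, for all $j\le m$,

$$P(V_j)\le P_n(V_j)+C\{(K\delta_jk_j\log n/n)^{1/2}+k_j\log n/n\}.$$

Since $k_j\log n/n\le3\epsilon^q(K\delta_j)^{1-q}$, summation gives $P(A_m)\ge P_n(G)-C\varepsilon_n(\Gamma\log n)$. Choose $\hat A_n\in\mathbb A$ containing $A_m$ with $\lambda(\hat A_n)\le\lambda^*(G)+2\delta_m$. Then (1.5) follows from (3.11). □

**PROOF OF THEOREM 1.3.** We need three lemmas. From now on constants may depend on $P$ and on fixed bounds for the radii and centers. Put

$$F(c,r)=P(S(c,r)),\qquad D(c,r)=H(r)-F(c,r).$$

Call a subset of $\mathbb H$ *small* if its $\epsilon$-covering numbers are bounded by a polynomial in $1/\epsilon$.

**LEMMA 3.1.** *Assume* (A₃), *and let $r_1<r_2$ with $H(r_1)>0$.*

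(i) *$F$ is $C^2$, with first and second derivatives bounded on $\mathbb H\times(0,r_2]$.*

(ii) *If $r^{(k)}\to r$, $H(r)>0$ and $D(c_k,r^{(k)})\to0$, then a subsequence of $c_k$ converges in norm to some $c$ with $D(c,r)=0$.*

(iii) *$H$ is locally Lipschitz, $H<1$, and $H$ is strictly increasing where positive. The function $H(r)+Cr^2$ is convex on $(0,r_2]$. If $H(r)>0$ and $H'(r)$ exists, then $H'(r)=\partial_rF(c,r)>0$ whenever $D(c,r)=0$.*

(iv) *There are $\epsilon_0>0$ and a small set $\mathcal C_0$ such that, whenever $r\in[r_1,r_2]$ and $D(c,r)\le\epsilon_0$, some $c^*\in\mathcal C_0$ satisfies $\|c-c^*\|^2\le CD(c,r)$.*

**PROOF.** Let $f$ be the conditional density in (A₃), and decompose $c=c'+c''$ like $X$. Then

$$F(c,r)=E\psi(c',r^2-\|X''-c''\|^2),\qquad\psi(c',s)=s_+^{p/2}\int_{\|u\|\le1}f(c'+s_+^{1/2}u\mid X'')\,du.$$

As $p>4$, the function $\psi$ is $C^2$, also across $s=0$. Its derivatives of order at most 2 are bounded by $C\Lambda$ for $s\le r_2^2$, and they vanish for $s\le0$. So the factors $X''-c''$ from the chain rule matter only when their norm is at most $r$. Dominated convergence gives (i).

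Since $f>0$, we have $\partial_s\psi>0$ for $s>0$. Hence $F<1$, and $\partial_rF>0$ wherever $F>0$. The chain rule also gives

$$\nabla_c^2F(c,r)=-r^{-1}\partial_rF(c,r)\,\mathrm{Id}+T(c,r).\tag{3.12}$$

Here $T(c,r)$ is the expectation of an operator of rank at most $p+1$ and norm at most $C\Lambda$, so it is compact.

By (i), $H$ is locally Lipschitz. In (ii) the $c_k$ are bounded, because their balls have probability bounded away from 0. Along a subsequence, $c_k\to c$ weakly and $\|c_k-c\|^2\to\delta$. Then $\|X-c_k\|^2\to\|X-c\|^2+\delta$, so

$$H(r)\le\mathbb P\{\|X-c\|^2\le r^2-\delta\}.$$

Since $F(c,\cdot)$ is strictly increasing where positive, $\delta=0$ and $D(c,r)=0$. This proves (ii), and shows that the supremum defining $H(r)>0$ is attained. Part (iii) follows, since $H$ is the supremum of the functions $F(c,\cdot)$, whose second derivatives are uniformly bounded.

For (iv) let $\mathcal T_\epsilon=\{(c,r):r\in[r_1,r_2],\ D(c,r)\le\epsilon\}$. By (ii), $\mathcal T_0$ is compact, and each of its neighborhoods contains some $\mathcal T_\epsilon$ with $\epsilon>0$. Taylor's formula and $F\le H$ give $\|\nabla_cF\|^2\le CD$.

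At a point of $\mathcal T_0$ write (3.12) as $-a\,\mathrm{Id}+T$, with $a>0$. Choose a finite rank orthogonal projection $\Pi_0$ with $\|T(\mathrm{Id}-\Pi_0)\|\le a/4$. Choose also a bounded convex neighborhood on which the Hessian stays within $a/4$ of its value at the point. Two points $(c,r),(\bar c,\bar r)$ of $\mathcal T_\epsilon$ in this neighborhood satisfy

$$\tfrac a2\|c-\bar c\|\le C\big\{\epsilon^{1/2}+\|\Pi_0(c-\bar c)\|+|r-\bar r|\big\}.$$

Finitely many such neighborhoods cover $\mathcal T_\epsilon$ for all small $\epsilon$. Hence the centers occurring in $\mathcal T_\epsilon$ contain a $C\epsilon^{1/2}$-net with at most $C\epsilon^{-C}$ points.

Let $\mathcal C_0$ be the union of these nets over all small $\epsilon=2^{-j}$, together with the centers in $\mathcal T_0$. All but $C2^{Cj}$ points of $\mathcal C_0$ are centers in $\mathcal T_{2^{-j}}$. So $\mathcal C_0$ is small. □

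Lemma 3.1 shows that $U=H^{-1}$ is continuous on $(0,1)$, and it gives the assertions of the theorem about $Z_t$ and $g$. If $Z_t$ is a single point, then by (ii) the optimal centers at nearby radii converge to it. By (i), $H$ is then differentiable at $U(t)$. This proves the last assertion of the theorem.

The next lemma is a dimension-free oscillation bound. It is essential that its first term has no logarithm.

**LEMMA 3.2.** *Let $Z\in\mathbb R$, $W\in\mathbb H$ and $\chi\in\{0,1\}$ be measurable functions of $X$, with $\|W\|\le w_0$ on $\{\chi=1\}$. Suppose that $E\chi u(Z,W)\le\kappa\sup_w\int u(z,w)\,dz$ for all measurable $u\ge0$. Put*

$$h_v=\chi\big(1\{Z\le\langle W,v\rangle\}-1\{Z\le0\}\big).$$

*If $(\kappa w_0v_0)\vee n^{-1}\le\Delta\le n$ and $x\ge1$, then with probability at least $1-Ce^{-x}\log n$,*

$$\sup_{\|v\|\le v_0}\nu_nh_v\le C\big\{(\Delta^2/n)^{1/3}+(\Delta x/n)^{1/2}+x\log n/n\big\},\tag{3.13}$$

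*where $C$ is absolute.*

**PROOF.** By rescaling we may assume $\kappa=w_0=1$ and $v_0=\Delta$. Write $z_v=Z-\langle W,v\rangle$, and let $\zeta$ be an independent standard normal variable. Fix $\sigma>0$ and a measurable $u$ with $|u|\le1$. Suppose that $E\chi|u(z_v+\sigma\zeta,Z)|\le C\sigma$ for $\|v\|\le\Delta$. We claim that $f_v=\chi E_\zeta u(z_v+\sigma\zeta,Z)$ satisfies, with probability at least $1-e^{-x}$,

$$\sup_{\|v\|\le\Delta}\nu_nf_v\le C\Big\{\Big(\frac{\sigma(\Delta^2/\sigma^2+x)}n\Big)^{1/2}+\frac{\Delta^2/\sigma^2+x}n\Big\}.\tag{3.14}$$

Since $f_v$ is continuous in $v$, it suffices to prove this for $v$ in a finite-dimensional subspace, onto which we project $W$. Then $f_v$ is the mean, over $w\sim N(v,\sigma^2\mathrm{Id})$, of

$$\tilde f_w=\chi E_\zeta u\big(z_w+\sigma(1-\|W\|^2)^{1/2}\zeta,\ Z\big).$$

For $0<\theta\le1$ we have $E\exp\{n\theta\nu_n\tilde f_w-Cn\theta^2P|\tilde f_w|\}\le1$. By Markov's inequality, the integral of this exponential against $\pi=N(0,\sigma^2\mathrm{Id})$ is at most $e^x$ with probability at least $1-e^{-x}$.

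Now use the entropy inequality $\int\phi\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^\phi d\pi$ with $\mu=N(v,\sigma^2\mathrm{Id})$. Simultaneously for all $\|v\|\le\Delta$,

$$\nu_nf_v\le C\theta\sigma+\frac{\Delta^2/(2\sigma^2)+x}{n\theta}.$$

The best deterministic choice of $\theta$ gives (3.14).

Let $\sigma_0=(\Delta^2/n)^{1/3}\le\Delta$ and $\sigma_j=2^j\sigma_0$. Let $m\le C\log n$ be least with $\sigma_m\ge\Delta$. With $\Phi$ the standard normal distribution function,

$$\begin{aligned}h_v={}&\chi\big[1\{z_v\le0\}-\Phi(-z_v/\sigma_0)\big]+\sum_{j<m}\chi\big[\Phi(-z_v/\sigma_j)-\Phi(-z_v/\sigma_{j+1})\big]\\&+\chi\big[\Phi(-z_v/\sigma_m)-1\{Z\le0\}\big].\end{aligned}$$

The $j$th summand has the form $f_v$, with $\sigma=\sigma_j$ and $u(y,Z)=1\{y\le0\}-\Phi(-y/(\sqrt3\sigma_j))$. So does the last term, with $\sigma=\sigma_m$ and $u(y,Z)=1\{y\le0\}-1\{Z\le0\}$.

The first term is bounded in absolute value by $Cf_v$, with $\sigma=\sigma_0$ and $u(y,Z)=1\{|y|\le\sigma_0\}$. It therefore contributes at most $C\nu_nf_v+C\sigma_0$. In all three cases the hypothesis on $Z$ gives the required bound $C\sigma$ on the mean. Summing (3.14) over the scales proves (3.13). □

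Fix $L\ge1$ and put

$$A(c,b)=\{x:\|x\|\le5L,\ \|x\|^2-2\langle c,x\rangle\le b\}.$$

For $\|c\|\le L$ and $r\le L$ we have $S(c,r)=A(c,r^2-\|c\|^2)$.

**LEMMA 3.3.** *Assume* (A₃) *and let $\mathcal C\subset S(0,L)$ be small. Then $\{A(c,b):c\in\mathcal C,\ |b|\le L^2\}$ is $P$-Donsker. Let $\eta>0$, and let $\Pi$ be a finite rank orthogonal projection whose range contains $E_0$, such that*

$$E[\Lambda;\ \|X-\Pi X\|>\eta]\le\eta.\tag{3.15}$$

*Then with probability tending to* 1, *for all $c\in\mathcal C$, $|b|\le L^2$ and $\|v\|\le L$ with $\Pi v=0$,*

$$\nu_n(A(c+v,b))\le\nu_n(A(c,b))+C\big\{(\eta^2\|v\|^2/n)^{1/3}+(\eta\|v\|/n)^{1/2}\log n+n^{-3/4}\big\},\tag{3.16}$$

*where $C$ does not depend on $\eta$, $\Pi$ or $\mathcal C$.*

**PROOF.** Let $\|c\|\le2L$. Given $X''$, the law of $\|X\|^2-2\langle c,X\rangle$ restricted to $\{\|X\|\le5L\}$ has density at most $C\Lambda$. Also

$$A(\bar c,b-10L\|c-\bar c\|)\subset A(c,b)\subset A(\bar c,b+10L\|c-\bar c\|).\tag{3.17}$$

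So $(c,b)\mapsto A(c,b)$ is Lipschitz for the distance $P(\cdot\triangle\cdot)$, and the class has polynomial bracketing numbers. Such a class is Donsker [Dudley (1978)].

Fix $(c,b)$. Let $Z=\|X\|^2-2\langle c,X\rangle-b$ and $W=2(X-\Pi X)$, which is a function of $X''$. Split $\{\|X\|\le5L\}$ according to whether $\|W\|\le2\eta$. On the first part Lemma 3.2 applies with $\kappa=C$ and $w_0=2\eta$. On the second it applies with $\kappa=C\eta$ and $w_0=10L$, by (3.15). In both cases $\kappa w_0\le C\eta$.

Take $x=\log^2n$. A union bound covers all dyadic $v_0$ between $1/n$ and $2L$, and all $(c,b)$ in a $1/n$-net of $\mathcal C\times[-2L^2,2L^2]$. This proves (3.16) on the net. To pass to arbitrary $(c,b)$, apply (3.17) to $A(c+v,b)$ and to $A(c,b)$. The resulting brackets have probability $O(1/n)$. By Bernstein's inequality, the polynomially many brackets with $v=0$ all have empirical measure $O(n^{-1}\log^2n)$, with probability tending to 1. The term $n^{-3/4}$ absorbs these errors. □

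We can now prove (1.6). Choose $[r_1,r_2]$ with $H(r_1)>0$ and with $U(I)$ in its interior. Take $L\ge r_2\vee1$ so large that $\mathcal C_0\subset S(0,L/2)$ and $\mathbb P\{\|X\|>L/2-r_2\}<H(r_1)/4$. By Lemma 3.3, the balls with centers in $\mathcal C_0$ and radii in $[r_1,r_2]$ form a Donsker class. This gives the weak convergence of $B_n$.

If a convex function is differentiable at a point, its difference quotients over intervals shrinking to that point converge to the derivative. So Lemma 3.1(iii) and compactness show that $g$ is continuous and bounded away from 0 on $I$, and that

$$H(U(t)+y)=t+g(t)y+o(|y|)\quad\text{as }y\to0,\text{ uniformly in }t\in I.\tag{3.18}$$

The same expansion holds for $F(c,U(t)+y)$, uniformly in $c\in Z_t$.

Fix $y_0>0$. All statements below are uniform in $t\in I$ and $|r-U(t)|\le y_0n^{-1/2}$. Using the centers in $Z_t$ and asymptotic equicontinuity, we get

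$$H_n(r)\ge H(r)+n^{-1/2}\{B_n(t)+o_{\mathbb P}(1)\}.\tag{3.19}$$

For the reverse bound, consider all $c$ with

$$P_n(S(c,r))\ge H(r)-n^{-1/3}.\tag{3.20}$$

With probability tending to 1, they include all empirical maximizers and lie in $S(0,L/2)$. Apply Lemma 3.3 with $\Pi$ the projection on $E_0$, $\mathcal C=E_0\cap S(0,L)$ and $\eta=E\Lambda$. This gives $\nu_n(S(c,r))\le Cn^{-1/3}$, and hence

$$D(c,r)\le Cn^{-1/3}.\tag{3.21}$$

By Lemma 3.1(ii) and the continuity of $Z_t$ on $I$, the distance from $c$ to $Z_t$ tends to 0 uniformly.

Next let $0<\eta<1$, and choose $\Pi$ satisfying (3.15), as is possible by dominated convergence. Take $c^*$ from Lemma 3.1(iv), and put

$$\tilde c=\Pi c+(\mathrm{Id}-\Pi)c^*,\qquad v=c-\tilde c,\qquad b=r^2-\|c\|^2.$$

Then $\Pi v=0$ and $\|v\|^2\le CD(c,r)$. The point $\tilde c$ lies in the small set $\mathcal C=\Pi S(0,L/2)+(\mathrm{Id}-\Pi)\mathcal C_0$, which also contains every $Z_t$, $t\in I$. By (3.16), (3.21) and Young's inequality,

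$$\begin{aligned}\nu_n(S(c,r))&\le\nu_n(A(\tilde c,b))+C(\eta^2D(c,r)/n)^{1/3}+o(n^{-1/2})\\&\le\nu_n(A(\tilde c,b))+\tfrac12D(c,r)+C\eta n^{-1/2}+o(n^{-1/2}).\end{aligned}$$

The set $A(\tilde c,b)$ is at distance $o(1)$ from some $S(c_0,U(t))$ with $c_0\in Z_t$, and both belong to the Donsker class generated by $\mathcal C$. Hence $\alpha_n(A(\tilde c,b))\le B_n(t)+o_{\mathbb P}(1)$. Since $\eta$ is arbitrary, all $c$ in (3.20) satisfy

$$P_n(S(c,r))-H(r)\le n^{-1/2}\{B_n(t)+o_{\mathbb P}(1)\}-\tfrac12D(c,r).\tag{3.22}$$

Combining (3.18), (3.19) and (3.22), we have, uniformly in $t\in I$ and $|y|\le y_0$,

$$n^{1/2}\{H_n(U(t)+yn^{-1/2})-t\}=g(t)y+B_n(t)+o_{\mathbb P}(1).$$

Now $U_n(t)\le r$ if and only if $H_n(r)\ge t$. Since $\sup_I|B_n|=O_{\mathbb P}(1)$ and $y_0$ is arbitrary, the first part of (1.6) follows.

Finally, write $\hat S_n(t)=S(c,r)$ with $r=U_n(t)$. By (3.18) and what has just been proved,

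$$t-H(r)=n^{-1/2}\{B_n(t)+o_{\mathbb P}(1)\}.$$

As $P_n(S(c,r))\ge t$, (3.20) holds with probability tending to 1, and (3.22) forces $D(c,r)=o_{\mathbb P}(n^{-1/2})$. Since $P(\hat S_n(t))=H(r)-D(c,r)$, the second part of (1.6) follows. □
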